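\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\interior}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{\LARGE\bf Sharp Conditions for the Convergence of Linear Classifiers Under Infinite Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine when the coefficients of a linear classifier converge as the majority sample grows and the minority sample is held fixed. For a class of convex losses and light-tailed data, Glasserman and Li showed that the slope has a limit determined by the left-tail exponent $\lambda$ of the loss. We extend their theorem to nonconvex losses, weaken its overlap condition, and replace its tail condition with a sharp one. Beyond the resulting threshold a different limit appears, which also depends on the right-tail exponent $\rho$ of the loss. For convex losses we obtain a complete characterization: the slope converges for every majority distribution surrounding the minority mean if and only if the loss has a left-tail exponent $\lambda<1$ and $\lambda+\rho\le1$. We also find the rate of convergence, which is governed either by a central limit theorem or by an explicit bias that can decay logarithmically.
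\end{abstract}

\section{Introduction}

In screening for default, fraud, or disease, ordinary cases are cheap to collect and the cases of interest are not. It is then natural to ask what a fitted scoring rule does as more and more ordinary cases are added to a fixed sample of rare ones. If the rule settles down, its limit shows which features of the data and of the loss function matter under severe imbalance.

Owen \cite{owen} answered this question for logistic regression. The intercept diverges, and the slope converges to the parameter of the exponential tilt that moves the mean of the majority distribution to the minority mean. Glasserman and Li \cite{gl} treated the losses of Eguchi and Copas \cite{eguchi}, which are indexed by a weight function $w$. They proved that if $w(u)$ grows roughly like $e^{-\lambda u}$ as $u\to-\infty$, with $0\le\lambda<1$, then the slope converges almost surely to a vector $\beta_*$ that depends on $w$ only through $\lambda$. Their theorem assumes a convex loss, regularity in both tails of $w$, a majority distribution that surrounds every minority observation, and an exponential moment of sufficiently high order.

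We show how far this conclusion extends and what replaces it when it fails. Our main theorem needs no convexity, and only regular variation in the left tail of the loss. The tail condition on the data involves a second exponent $\rho$, the growth rate of the penalty on large majority scores. If $\lambda+\rho\le1$, no tail condition is needed. If $\lambda+\rho>1$, the slope converges to $\beta_*$ provided that
\[
\frac{\rho}{\rho+\lambda}\,\beta_*
\]
lies in the closure of the domain of the majority moment generating function. This condition is also necessary when the data have some exponential moment and either the loss or the data have well-defined tail rates.

When the condition fails, the most extreme majority observations act as a constraint. If both tail rates are well defined, the slope converges to the solution of a constrained version of the problem defining $\beta_*$. Two losses with the same left tail can therefore produce different classifiers in the limit, even for log-concave data. This effect is absent in logistic regression. It occurs only for $\lambda>0$, the range recommended in \cite{gl} when high sensitivity is the goal.

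We also prove that our conditions on the loss cannot be relaxed. If a convex loss yields a convergent slope in one particular problem with four majority points, then its left tail is regularly varying. If $\lambda+\rho>1$, there is a majority distribution for which the slope has no limit at all. Finally, we derive rates of convergence. Goldman and Zhang \cite{gz} proved a central limit theorem for logistic regression when all exponential moments are finite. We extend it to other weights under a weaker moment condition, and we identify the bias behind the slow convergence that Glasserman and Li observed numerically for polynomial weights.

In related work, Sei \cite{sei} used extreme value theory to find the limits of imbalanced binomial regression models with general link functions. Bach, Heckerman, and Horvitz \cite{bach} and Jin et al.\ \cite{jin} computed population-level limits for particular losses and Gaussian mixtures. Our proofs use the standard lower and upper bound scheme of epi-convergence (Rockafellar and Wets \cite{rw}, Chapter 7) and basic facts on regular variation (Bingham, Goldie, and Teugels \cite{bgt}).

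Section~\ref{s:setup} describes the losses, and Section~\ref{s:existence} shows that they have minimizers. Section~\ref{s:main} contains the limit theorem and its converse, and Section~\ref{s:rate} gives rates. Section~\ref{s:examples} works out two examples. The proofs are collected in the appendices.

\section{Discriminant Functions}
\label{s:setup}

\subsection{Empirical Loss}

The minority sample $x_1,\dots,x_n\in\R^d$ is fixed and has mean $\bar x$. The majority sample $X_1,X_2,\dots$ consists of independent copies of a vector $X$ with distribution $F_0$. A weight function $w$ defines penalties
\begin{equation}\label{uv}
U(u)=-\int_u^\infty w(s)\,ds,\qquad V(u)=\int_{-\infty}^u e^sw(s)\,ds,
\end{equation}
and the score $\alpha+\beta^\top x$ is fitted by minimizing
\begin{equation}\label{cost}
\bar C_N(\alpha,\beta)=-\sum_{i=1}^nU(\alpha+\beta^\top x_i)+\sum_{j=1}^NV(\alpha+\beta^\top X_j).
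\end{equation}
We write $(\alpha_N,\beta_N)$ for a global minimizer. If there are several, any measurable choice is allowed. To include the intercept in inner products, we set $z_i=(1,x_i)$, $Z_j=(1,X_j)$, and $Z=(1,X)$.

We call $w$ a \emph{convex weight} if $w(u)$ is nonincreasing and $e^uw(u)$ is strictly increasing. Such a weight makes (\ref{cost}) convex. Every weight satisfying the assumptions of \cite{gl} is of this kind.

\subsection{Examples of Objective Functions}

With $\sigma(u)=e^u/(1+e^u)$, the beta family of Buja, Stuetzle, and Shen \cite{buja} corresponds to
\begin{equation}\label{betafam}
w(u)=\sigma(u)^{-\lambda}(1-\sigma(u))^{\mu},\qquad \lambda<1,\quad \mu>0.
\end{equation}
This weight behaves like $e^{-\lambda u}$ on the left and like $e^{-\mu u}$ on the right. It is a convex weight if $\lambda\ge0$ and $\mu\le1$. The choice $(\lambda,\mu)=(0,1)$ gives logistic regression, and $\mu=\lambda$ gives the exponential losses, including the AdaBoost loss at $\lambda=1/2$. The choice $(-1,2)$ gives the Brier score, which is not convex.

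\section{Existence of a Minimizer}
\label{s:existence}

We impose two conditions on the loss and one on the data.

\begin{condition}[Basic properties]\label{c:basic}
The function $w$ is measurable and strictly positive, and the integrals in (\ref{uv}) are finite.
\end{condition}

\begin{condition}[Left exponent]\label{c:left}
For some $\lambda\in(-\infty,1)$ and every $s\in\R$,
\[
\frac{V(u+s)}{V(u)}\to e^{\kappa s}\quad\text{as }u\to-\infty,\qquad\text{where }\kappa=1-\lambda.
\]
\end{condition}

Condition~\ref{c:left} says that $V(\log y)$ is regularly varying at $y=0$. It follows by integration if $w(u+s)/w(u)\to e^{-\lambda s}$, so it is implied by the left-tail condition of \cite{gl}. A convex weight satisfies $V(u+s)\le e^sV(u)$ for $s\ge0$, and can therefore only have $\lambda\ge0$.

\begin{definition}[Surrounding]
$F_0$ surrounds $x$ if $\PR(\omega^\top(X-x)>0)>0$ for every unit vector $\omega$.
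\end{definition}

By compactness of the sphere, this is equivalent to Owen's \cite{owen} requirement that, for some $\epsilon,\delta>0$, we have $\PR(\omega^\top(X-x)>\epsilon)>\delta$ for every unit vector $\omega$.

\begin{condition}[Overlap]\label{c:overlap}\hfill
\begin{itemize}
\item[(i)] If $\lambda>0$, no nonzero $\gamma\in\R^{d+1}$ satisfies both $\min_i\gamma^\top z_i\ge0$ and $\gamma^\top Z\le0$ a.s.
\item[(ii)] If $\lambda=0$ and $w$ is nonincreasing, $F_0$ surrounds $\bar x$.
\item[(iii)] In the remaining cases, $F_0$ surrounds each $x_i$.
\end{itemize}
\end{condition}

The requirement in (iii), which \cite{gl} imposes throughout, implies the one in (ii), and that implies the one in (i). Requirement (i) is a population form of Silvapulle's \cite{silvapulle} condition, and it cannot be weakened. If it fails, $\bar C_N$ is nonincreasing in the direction $\gamma$, so its set of minimizers is empty or unbounded.

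\begin{lemma}[Existence]\label{l:exist}
Under Conditions \ref{c:basic}--\ref{c:overlap}, almost surely, $\bar C_N$ has a minimizer for all large $N$, and the sequence $(\alpha_N+\log N,\beta_N)$ is bounded.
\end{lemma}

To describe the limits, define
\[
\psi_0(b)=\log\E[e^{b^\top X}],\qquad \psi_1(b)=\log\Big(\frac1n\sum_{i=1}^ne^{b^\top x_i}\Big),\qquad D=\{b:\psi_0(b)<\infty\}.
\]
The set $D$ is convex and contains the origin. Let
\begin{equation}\label{J}
J(\beta)=\frac{\psi_0(\kappa\beta)}{\kappa}+\frac{\psi_1(-\lambda\beta)}{\lambda},\qquad
a(\beta)=\log n+\psi_1(-\lambda\beta)-\psi_0(\kappa\beta),
\end{equation}
where the second term of $J$ is read as $-\beta^\top\bar x$ when $\lambda=0$.

\begin{lemma}[Limiting objective]\label{l:J}
Under Conditions \ref{c:basic}--\ref{c:overlap}, $J$ attains its minimum over every closed convex set containing the origin. If $\lambda\ge0$, the minimizer is unique.
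\end{lemma}

For $\lambda\ge0$, let $\beta_*$ be the minimizer of $J$ over $\R^d$. If $\kappa\beta_*\in\interior D$, then $\nabla J(\beta_*)=0$, which is the equation used to define the limit in \cite{gl}:
\begin{equation}\label{tilt}
\frac{\E[Xe^{\kappa\beta_*^\top X}]}{\E[e^{\kappa\beta_*^\top X}]}
=\frac{\sum_ix_ie^{-\lambda\beta_*^\top x_i}}{\sum_ie^{-\lambda\beta_*^\top x_i}}.
\end{equation}
Conversely, any solution of (\ref{tilt}) minimizes the convex function $J$. With heavy tails (\ref{tilt}) may have no solution, but $\beta_*$ is still well defined.

\section{Convergence Under Infinite Imbalance}
\label{s:main}

\subsection{The Limit and Its Threshold}

The right tail of the loss enters through the following quantities.

\begin{definition}[Right exponent]\label{d:right}
Let
\[
\rho=\limsup_{u\to\infty}\frac{\log V(u)}{u},\qquad r=\max\{\rho,\kappa\},\qquad \theta=\frac{r}{r+\lambda},\qquad K=\{\beta:\theta\beta\in\overline D\}.
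\]
For $\lambda\ge0$, let $\beta_K$ be the minimizer of $J$ over $K$.
\end{definition}

This definition places no restriction on $w$. Since $V(0)\le V(u)\le V(0)+e^u|U(0)|$ for $u\ge0$, we always have $0\le\rho\le1$. There are two cases.
\begin{itemize}
\item If $\lambda+\rho\le1$, then $\theta=\kappa$, and $K$ contains every point at which $J$ is finite. This case includes all $\lambda\le0$.
\item If $\lambda+\rho>1$, then $\theta=\rho/(\rho+\lambda)$ and $\kappa<\theta\le1/(1+\lambda)$. In this case $K$ may exclude $\beta_*$.
\end{itemize}
The converse parts of our theorem use one or both of the following properties.
\begin{itemize}
\item[(R1)] The limsup defining $\rho$ is a limit.
\item[(R2)] For every $b\in\R^d$, $-y^{-1}\log\PR(b^\top X>y)$ has a limit in $[0,\infty]$ as $y\to\infty$.
\end{itemize}
The family (\ref{betafam}) satisfies (R1) with $\rho=\max\{1-\mu,0\}$. For log-concave $F_0$, the function $-\log\PR(b^\top X>y)$ is convex in $y$. Hence log-concave distributions and their finite mixtures satisfy (R2), and they also have $0\in\interior D$.

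\begin{theorem}\label{t:main}
Suppose Conditions \ref{c:basic}--\ref{c:overlap} hold.
\begin{itemize}
\item[(a)] If $\lambda\ge0$ and $\theta\beta_*\in\overline D$, then
\[
\beta_N\to\beta_*\quad\text{and}\quad\alpha_N+\log N\to a(\beta_*),\quad\text{a.s.}
\]
The condition $\theta\beta_*\in\overline D$ holds for every $F_0$ when $\lambda+\rho\le1$.
\item[(b)] Suppose $\lambda>0$, $0\in\interior D$, and either (R1) or (R2) holds. If $\theta\beta_*\notin\overline D$, then almost surely $\beta_N$ does not converge to $\beta_*$.
\item[(c)] Suppose $\lambda>0$, $0\in\interior D$, and both (R1) and (R2) hold. Then
\[
\beta_N\to\beta_K\quad\text{and}\quad\alpha_N+\log N\to a(\beta_K),\quad\text{a.s.}
\]
\item[(d)] If $\lambda<0$, then almost surely every limit point of $(\alpha_N+\log N,\beta_N)$ has the form $(a(\beta),\beta)$, where $\beta$ minimizes $J$.
\end{itemize}
\end{theorem}

Part (a) contains Theorem 4.1 of \cite{gl}. That theorem assumes $\E[e^{R\|X\|}]<\infty$ for some $R>1/(\kappa\epsilon\delta)$, where $\epsilon,\delta$ are surrounding parameters for $\bar x$. From $J(\beta_*)\le J(0)=0$ and Jensen's inequality we get
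\[
1\ge\E[e^{\kappa\beta_*^\top(X-\bar x)}]\ge\delta e^{\kappa\epsilon\|\beta_*\|}.
\]
Since $2\log(1/\delta)<1/\delta$, it follows that
\begin{equation}\label{glimplies}
2\|\beta_*\|<R.
\end{equation}
As $\kappa\le\theta\le1$, both $\theta\beta_*$ and $\kappa\beta_*$ are then interior to $D$.

An informal calculation explains the value of $\theta$. Suppose $\PR(\beta^\top X>y)\approx e^{-y/h}$ with $h>1$. The intercept is close to $-\log N$, so the largest majority score is about $(h-1)\log N$, and its penalty is about $N^{\rho(h-1)}$. The typical observations together contribute about $N^\lambda$. One observation thus outweighs them all when $h>1+\lambda/\rho$, and the minimizer must avoid such $\beta$.

Taking the worst case over right tails gives the exact tail condition under which the limit depends on $\lambda$ alone.

\begin{corollary}\label{c:uniform}
Fix $\lambda\in(0,1)$, and suppose that Condition~\ref{c:overlap} holds and $0\in\interior D$. Then $\beta_N\to\beta_*$ a.s.\ for every weight satisfying Conditions \ref{c:basic}--\ref{c:left} with exponent $\lambda$ if and only if $\beta_*/(1+\lambda)\in\overline D$.
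\end{corollary}

For $\lambda<0$, the function $J$ is the robust criterion of Fujisawa and Eguchi \cite{fe}, with parameter $-\lambda$, for fitting an exponential tilt of $F_0$ to the minority sample. It can have several minimizers, which is why part (d) is stated for limit points. For example, the Brier score with $F_0=N(0,1)$ and minority sample $\{-2,2\}$ gives $J(\beta)=\beta^2-\log\cosh2\beta$.

\subsection{Which Losses Have Limits}

For convex weights, the conditions on the loss are necessary for the slope to have any limit at all. Let $e_1,e_2$ be the coordinate vectors of $\R^2$. The \emph{four-point problem} has $n=1$, $x_1=0$, and
\begin{equation}\label{four}
F_0=\tfrac17\left(\delta_{e_1}+2\delta_{-e_1}+\delta_{e_2}+3\delta_{-e_2}\right).
\end{equation}
In the next theorem, ``converges'' means that minimizers exist for large $N$ and $\beta_N$ has a finite limit.

\begin{theorem}\label{t:converse}
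Let $w$ be a convex weight satisfying Condition~\ref{c:basic}.
\begin{itemize}
\item[(a)] The following are equivalent:
\begin{itemize}
\item[(i)] Condition~\ref{c:left} holds;
\item[(ii)] $\beta_N$ converges a.s.\ for every $d$, every minority sample, and every $F_0$ with bounded support that surrounds $\bar x$;
\item[(iii)] $\beta_N$ converges with positive probability in the four-point problem.
\end{itemize}
\item[(b)] $\beta_N$ converges a.s.\ for every $d$, every minority sample, and every $F_0$ that surrounds $\bar x$ if and only if Condition~\ref{c:left} holds and $\lambda+\rho\le1$.
\end{itemize}
\end{theorem}

\section{Rates of Convergence}
\label{s:rate}

The speed of convergence in Theorem~\ref{t:main}(a) depends on how quickly the local exponent $-w'/w$ approaches $\lambda$.

\begin{condition}[Smoothness and moments]\label{c:rate}
We have $\lambda\ge0$, the weight $w$ is continuously differentiable near $-\infty$, and
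\[
A(u):=-w'(u)/w(u)-\lambda\to0\quad\text{as }u\to-\infty.
\]
Moreover, $0$ and $q\beta_*$ are interior to $D$, where $q=\max\{1,2\kappa\}$.
\end{condition}

By (\ref{glimplies}), the moment requirement holds under the tail condition of \cite{gl}. Write
\[
\gamma_N=(\alpha_N+\log N,\beta_N),\qquad \gamma_*=(a(\beta_*),\beta_*),\qquad S=\gamma_*^\top Z,\qquad s_i=\gamma_*^\top z_i,
\]
and define
\[
Q=\kappa\,\E[e^{\kappa S}ZZ^\top]+\lambda\sum_{i=1}^ne^{-\lambda s_i}z_iz_i^\top.
\]
Condition~\ref{c:overlap} makes $Q$ positive definite.

\begin{theorem}\label{t:rate}
Suppose Conditions \ref{c:basic}--\ref{c:rate} hold.
\begin{itemize}
\item[(a)] If $A(u)=O(e^{\tau u})$ as $u\to-\infty$ for some $\tau>1/2$, then $\sqrt N(\gamma_N-\gamma_*)$ converges in distribution to a centered normal vector with covariance $Q^{-1}\,\mathrm{Cov}(e^{\kappa S}Z)\,Q^{-1}$.
\item[(b)] Suppose $A$ is nonzero near $-\infty$ and, for some $0\le\tau<1/2$, we have $A(u+s)/A(u)\to e^{\tau s}$ as $u\to-\infty$ for all $s$. Let $\Phi(s)=\int_0^se^{\tau y}dy$. Then
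\[
\frac{\gamma_N-\gamma_*}{A(-\log N)}\to Q^{-1}m\quad\text{a.s.},\qquad
m=\E[e^{\kappa S}\Phi(S)Z]-\sum_{i=1}^ne^{-\lambda s_i}\Phi(s_i)z_i.
\]
\end{itemize}
\end{theorem}

Part (a) covers every weight in (\ref{betafam}) with $\lambda\ge0$, since there $A(u)=(\mu-\lambda)\sigma(u)$. The logistic case, with all exponential moments finite, is the theorem of Goldman and Zhang \cite{gz}. Part (b) covers weights equal to $e^{-\lambda u}|u|^k$ near $-\infty$, with $k\ne0$. For these, $\tau=0$ and $A(-\log N)=k/\log N$.

\section{Examples}
\label{s:examples}

\subsection{The Right Tail Changes the Classifier}

Let $X$ have two independent coordinates, the first with density $e^{-|x|}/2$ and the second standard normal. Take $n=1$ and $x_1=(4/3,1/2)$, and use the weights (\ref{betafam}) with $\lambda=0.9$ and $0<\mu<1$. Every assumption of Theorem 4.1 of \cite{gl} holds except the tail condition on $F_0$.

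Here $D=(-1,1)\times\R$ and $\psi_0(b)=-\log(1-b_1^2)+b_2^2/2$. The equation $\nabla\psi_0(b)=x_1$ has the solution $b=(1/2,1/2)$, so (\ref{tilt}) is solved by $\beta_*=(5,5)$ for every $\mu$. The function $J$ separates across coordinates and $F_0$ is log-concave. Theorem~\ref{t:main}(c) therefore gives
\[
\beta_N\to\Big(\min\Big\{5,\ 1+\frac{0.9}{1-\mu}\Big\},\ 5\Big)\quad\text{a.s.}
\]
The limit is $(5,5)$ for $\mu\ge0.775$, but it is $(4,5)$ for $\mu=0.7$ and $(2,5)$ for $\mu=0.1$. These vectors have different directions, so the difference cannot be absorbed into the classification threshold.

\subsection{Slow Convergence for a Linear Weight}

Table 1 of \cite{gl} takes $F_0=N(0,1)$, the minority sample $\{0,1\}$, and a weight equal to $1-2u$ for $u\le0$. It reports $\beta_N\approx0.54$ at $N=10^5$, although $\beta_*=1/2$. For this example $\lambda=\tau=0$ and $A(u)=2/(1-2u)$. The measure $e^S\,dF_0$ is twice the $N(1/2,1)$ distribution, which gives
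\[
Q=\begin{pmatrix}2&1\\1&5/2\end{pmatrix},\qquad m=\begin{pmatrix}0\\3/4\end{pmatrix}.
\]
Theorem~\ref{t:rate}(b) yields $(\beta_N-1/2)\log N\to3/8$ a.s. At $N=10^5$, the approximation $1/2+3/(8\log N)$ is about $0.53$, which accounts for most of the observed gap.

\section{Concluding Remarks}

The limit of a linear classifier under infinite imbalance is governed by two exponents of the loss. The left exponent determines the limiting objective, and the right exponent determines the set over which it is minimized. A user who chooses a large $\lambda$ to favor sensitivity can make this constraint inactive for all data by choosing $\rho\le1-\lambda$.

Two cases are not fully described by our results. When $\beta_*\notin K$, we identify the limit only under the hypotheses of Theorem~\ref{t:main}(c). Some such hypotheses are needed, since by Theorem~\ref{t:converse}(b) a limit may not exist. When $\lambda<0$ and $J$ has several minimizers, we do not determine which of them occur as limit points.

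\appendix

\section{Proofs for Section~\ref{s:existence}}

Throughout, $C$ denotes a constant that does not depend on $N$ and may change from line to line. We work on the almost sure event on which the empirical distribution $\hat F_N$ of $X_1,\dots,X_N$ converges weakly to $F_0$. On this event, $\liminf_N\hat F_N(G)\ge F_0(G)$ for every open set $G$.

\subsection{Rescaling the Loss}

Set $c_N=\kappa NV(-\log N)$ and
\[
v_N(s)=\frac{NV(s-\log N)}{c_N},\qquad \varphi_N(s)=\frac{U(-\log N)-U(s-\log N)}{c_N}.
\]
These functions are locally absolutely continuous, $v_N$ is positive and increasing, and $\varphi_N'(s)=-e^{-s}v_N'(s)$ a.e. Their limits will be
\[
v(s)=e^{\kappa s}/\kappa,\qquad\varphi(s)=-\int_0^se^{-\lambda y}\,dy.
\]
For $\gamma=(a,\beta)$, define
\[
L_N(\gamma)=\sum_{i=1}^n\varphi_N(\gamma^\top z_i)+\frac1N\sum_{j=1}^Nv_N(\gamma^\top Z_j),\qquad
L(\gamma)=\sum_{i=1}^n\varphi(\gamma^\top z_i)+\E[v(\gamma^\top Z)].
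\]
Then $c_NL_N(a,\beta)=\bar C_N(a-\log N,\beta)+nU(-\log N)$. The minimizers of $L_N$ are therefore the points $\gamma_N=(\alpha_N+\log N,\beta_N)$.

\begin{lemma}\label{l:scale}
Under Conditions \ref{c:basic}--\ref{c:left}:
\begin{itemize}
\item[(a)] $c_N=N^{\lambda+o(1)}$, $v_N\to v$ uniformly on each half-line $(-\infty,M]$, and $\varphi_N\to\varphi$ uniformly on compact sets;
\item[(b)] for each $p>\kappa$ there is a $C$ such that $v_N(s)\le Ce^{ps}$ for all $N$ and $0\le s\le\log N$;
\item[(c)] if $\lambda>0$, then $\inf_{N,s}\varphi_N(s)>-\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $V$ is monotone and $\log V(u+1)-\log V(u)\to\kappa$, we have $u^{-1}\log V(u)\to\kappa$ as $u\to-\infty$. This gives the order of $c_N$. The positive increasing functions $v_N$ converge pointwise to $v$, which is continuous and vanishes at $-\infty$. The convergence is therefore uniform on $(-\infty,M]$. The claim for $\varphi_N$ follows from integration by parts:
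\begin{equation}\label{parts}
\varphi_N(s)=v_N(0)-e^{-s}v_N(s)-\int_0^se^{-y}v_N(y)\,dy.
\end{equation}

(b) Choose $u_0<0$ so that $V(u+1)\le e^pV(u)$ for $u\le u_0$. Iterating gives $V(u+s)\le e^{p(s+1)}V(u)$ for $u\le u+s\le u_0$. With an extra factor $V(0)/V(u_0)$, the bound holds for $u\le u+s\le0$. Now take $u=-\log N$.

(c) Apply (b) with $p\in(\kappa,1)$. By (\ref{parts}), $\varphi_N(\log N)$ is bounded below. Also $\inf_s\varphi_N(s)=\varphi_N(\log N)+U(0)/c_N$, and $c_N\to\infty$.
\end{proof}

\subsection{Proofs of Lemmas \ref{l:exist} and \ref{l:J}}

Let $L_\infty=n\varphi(-\infty)$, which is infinite for $\lambda\ge0$, and let $\gamma^0=(\log n,0)$. The function $a\mapsto L(a,0)$ has derivative $e^{-\lambda a}(e^a-n)$ and tends to $L_\infty$ as $a\to-\infty$. Hence
\begin{equation}\label{ref}
L_N(\gamma^0)\to L(\gamma^0)<L_\infty.
\end{equation}

\begin{lemma}\label{l:coercive}
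Under Conditions \ref{c:basic}--\ref{c:overlap}, if $N_k\to\infty$ and $\|\gamma^k\|\to\infty$, then $\liminf_kL_{N_k}(\gamma^k)\ge L_\infty$ and $\liminf_kL(\gamma^k)\ge L_\infty$.
\end{lemma}

\begin{proof}
We prove the first claim. The second has the same proof, with $(\varphi,v,F_0)$ in place of $(\varphi_N,v_N,\hat F_N)$. We may assume that $L_{N_k}(\gamma^k)$ converges in $[-\infty,\infty]$, and then pass to subsequences freely. Write $\gamma^k=(a^k,\beta^k)$. Monotonicity and Lemma~\ref{l:scale}(a) show that $v_{N_k}(y_k)\to\infty$ if $y_k\to\infty$, and that $\liminf_k\varphi_{N_k}(y_k)\ge\varphi(-\infty)$ if $y_k\to-\infty$.

Case 1: $\lambda>0$. We may assume $\gamma^k/\|\gamma^k\|\to\hat\gamma$. Suppose first that $\PR(\hat\gamma^\top Z>0)>0$. Then there are $\epsilon>0$ and a bounded open set $G$ with $F_0(G)>0$ on which $\hat\gamma^\top(1,x)>2\epsilon$. By Lemma~\ref{l:scale}(c), for large $k$,
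\[
L_{N_k}(\gamma^k)\ge-C+\hat F_{N_k}(G)\,v_{N_k}(\epsilon\|\gamma^k\|)\to\infty.
\]
Otherwise, Condition~\ref{c:overlap} gives an $i$ with $\hat\gamma^\top z_i<0$. Then $L_{N_k}(\gamma^k)\ge-C+\varphi_{N_k}(z_i^\top\gamma^k)\to\infty$.

Case 2: $\lambda\le0$. Along a subsequence, there is a point $x^\circ$ surrounded by $F_0$ such that
\[
\sum_i\varphi_{N_k}(z_i^\top\gamma^k)\ge n\varphi_{N_k}(m_k),\qquad m_k=a^k+(\beta^k)^\top x^\circ.
\]
Under Condition~\ref{c:overlap}(ii), $\varphi_N$ is convex and we take $x^\circ=\bar x$. Under (iii), we take $x^\circ$ to be the minority point with the highest score.

Write $\beta^k=\|\beta^k\|\omega_k$ with unit vectors $\omega_k$, and assume $\omega_k\to\omega$. There are $\epsilon,\delta>0$ and a bounded open set $G$ with $F_0(G)>2\delta$ on which $\omega^\top(x-x^\circ)>2\epsilon$. For large $k$, a fraction at least $2\delta$ of the majority sample therefore has $Z_j^\top\gamma^k\ge M_k:=m_k+\epsilon\|\beta^k\|$. Thus
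\[
L_{N_k}(\gamma^k)\ge\big[n\varphi_{N_k}(m_k)+\delta v_{N_k}(m_k)\big]+\delta v_{N_k}(M_k).
\]
The function $n\varphi_N+\delta v_N$ has derivative $(\delta-ne^{-s})v_N'(s)$, so it is minimized at $s=\log(n/\delta)$. Its value there converges, so the bracket is bounded below. If $M_k$ is unbounded above, the limit of $L_{N_k}(\gamma^k)$ is therefore $\infty$. If $M_k$ is bounded above, then $\|\gamma^k\|\to\infty$ forces $m_k\to-\infty$, and the claim follows from $L_{N_k}(\gamma^k)\ge n\varphi_{N_k}(m_k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:exist}]
There is a $k$ such that $L_N(\gamma)>L_N(\gamma^0)$ whenever $N\ge k$ and $\|\gamma\|\ge k$. Otherwise we could select a sequence contradicting (\ref{ref}) and Lemma~\ref{l:coercive}. Since $L_N$ is continuous, it has a minimizer for $N\ge k$, and all its minimizers have norm less than $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:J}]
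If $\kappa\beta\notin D$, then $L(a,\beta)=J(\beta)=\infty$. Otherwise,
\[
\frac{\partial L}{\partial a}=e^{-\lambda a}\big(e^{a+\psi_0(\kappa\beta)}-ne^{\psi_1(-\lambda\beta)}\big),
\]
so $a(\beta)$ is the unique minimizer of $L(\cdot,\beta)$. Substitution gives
\begin{equation}\label{profile}
L(a(\beta),\beta)=
\begin{cases}
\dfrac{n^\kappa}{\lambda\kappa}e^{\lambda\kappa J(\beta)}-\dfrac n\lambda,&\lambda\ne0,\\[2mm]
n(1-\log n+J(\beta)),&\lambda=0.
\end{cases}
\end{equation}
In both cases this is a strictly increasing function of $J(\beta)$.

Let $B$ be closed and convex with $0\in B$. By Fatou's lemma, $L$ is lower semicontinuous. By (\ref{ref}) and Lemma~\ref{l:coercive}, it attains its minimum over $\R\times B$, so $J$ attains its minimum over $B$.

If $\lambda\ge0$, then $v$ is strictly convex and $\varphi$ is convex, strictly so if $\lambda>0$. The difference $\gamma$ of two minimizers of $L$ over $\R\times B$ must then satisfy $\gamma^\top Z=0$ a.s., and also $\gamma^\top z_i=0$ for all $i$ if $\lambda>0$. Condition~\ref{c:overlap} gives $\gamma=0$.
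\end{proof}

\section{Proofs for Section~\ref{s:main}}

\subsection{A Convergence Result}

Conditions \ref{c:basic}--\ref{c:overlap} are in force in this subsection and the next. Recall that $r+\lambda\ge1$ and $\theta\ge\kappa$.

\begin{proposition}\label{p:key}
Almost surely, every limit point $\gamma$ of $\gamma_N$ satisfies $L(\gamma)\le\min_{\R\times K}L$.
\end{proposition}

The proof combines a lower bound and an upper bound on $L_N$.

\begin{lemma}[Lower bound]\label{l:lower}
If $N_k\to\infty$ and $\gamma^k\to\gamma$, then $\liminf_kL_{N_k}(\gamma^k)\ge L(\gamma)$.
\end{lemma}

\begin{proof}
The minority terms converge by Lemma~\ref{l:scale}(a). Let $\chi:\R^d\to[0,1]$ be continuous with compact support, and write $z=(1,x)$. Then $\chi(x)v_{N_k}(z^\top\gamma^k)\to\chi(x)v(z^\top\gamma)$ uniformly in $x$. By weak convergence of $\hat F_N$, the liminf of the majority term is at least $\E[\chi(X)v(\gamma^\top Z)]$. Let $\chi\uparrow1$.
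\end{proof}

For the upper bound, we separate out the majority observations with positive scores:
\[
R_N(\gamma)=\frac1N\sum_{j=1}^Nv_N(\gamma^\top Z_j)\1\{\gamma^\top Z_j>\log N\}.
\]

\begin{lemma}[Upper bound]\label{l:upper}
Fix $\gamma=(a,\beta)$.
\begin{itemize}
\item[(a)] If $p\beta\in D$ for some $p>\kappa$, then $L_N(\gamma)-R_N(\gamma)\to L(\gamma)$ a.s.
\item[(b)] If $(1+\eta)\theta\beta\in D$ for some $\eta>0$, then $L_N(\gamma)\to L(\gamma)$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
Write $Y_j=\gamma^\top Z_j$.

(a) For each positive integer $M$, Lemma~\ref{l:scale}(a) and the strong law give
\[
\frac1N\sum_jv_N(Y_j)\1\{Y_j\le M\}\to\E[v(Y_1);Y_1\le M].
\]
Lemma~\ref{l:scale}(b) and the strong law give
\[
\limsup_N\frac1N\sum_jv_N(Y_j)\1\{M<Y_j\le\log N\}\le C\,\E[e^{pY_1};Y_1>M].
\]
Letting $M\to\infty$ proves (a).

(b) Since $(1+\eta)\theta>\kappa$, part (a) applies, and it suffices to show that $R_N(\gamma)\to0$. Let $p=(1+\eta)r$. Then $p>\rho$, so $V(u)\le Ce^{pu}$ for $u\ge0$. Using $p=(1+\eta)\theta(r+\lambda)$ and $r+\lambda\ge1$, we get
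\[
R_N(\gamma)\le\frac{C}{c_NN^p}\sum_{j=1}^Ne^{pY_j}
\le\frac{C}{c_NN^p}\Big(\sum_{j=1}^Ne^{(1+\eta)\theta Y_j}\Big)^{r+\lambda}.
\]
The last sum is $O(N)$ a.s., and $c_N=N^{\lambda+o(1)}$. Hence $R_N(\gamma)\le N^{-\eta r+o(1)}\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:key}]
Let $(a^\circ,\beta^\circ)$ minimize $L$ over $\R\times K$, and let $b$ be a point in the relative interior of $D$. For integers $l\ge2$, put
\[
\beta^l=(1-1/l)\beta^\circ+(1/l)\,b/\theta.
\]
The open segment joining a relative interior point of a convex set to a point of its closure lies in the relative interior (\cite{rock}, Theorem 6.1). Thus $\theta\beta^l$ is in the relative interior of $D$. The affine hull of $D$ is a linear subspace, so $(1+\eta)\theta\beta^l\in D$ for some $\eta>0$ depending on $l$. By Lemma~\ref{l:upper}(b), almost surely, for all $l$,
\[
\limsup_NL_N(\gamma_N)\le L(a^\circ,\beta^l).
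\]
The function $\beta\mapsto\E[v(a^\circ+\beta^\top X)]$ is convex. It is finite at $\beta^\circ$, and it is finite at $b/\theta$ because $\kappa\le\theta$. The minority terms of $L$ are continuous. Hence $\limsup_lL(a^\circ,\beta^l)\le L(a^\circ,\beta^\circ)$, and Lemma~\ref{l:lower} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

The next lemma shows that extreme observations exclude limits outside $K$.

\begin{lemma}\label{l:extreme}
Suppose $\lambda+\rho>1$ and $0\in\interior D$. Under (R1) or (R2), almost surely $\beta_N$ does not converge to a point outside $K$. Under both, almost surely $\beta_N$ has no limit point outside $K$.
\end{lemma}

\begin{proof}
Let $M_N(b)=\max_{j\le N}b^\top X_j$. We first record three almost sure facts. For some $C_0$ we have $\E[e^{\|X\|/C_0}]<\infty$, so the Borel--Cantelli lemma gives
\begin{equation}\label{maxnorm}
\max_{j\le N}\|X_j\|\le C_0\log N\quad\text{for all large }N.
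\end{equation}
Next, consider the countably many rational pairs $(b,h_1)$ with $h_1>0$ and $b/h_1\notin\overline D$. For each of them, $\sum_N\PR(e^{b^\top X/h_1}>N)=\infty$. The second Borel--Cantelli lemma shows that
\begin{equation}\label{large}
M_N(b)>h_1\log N
\end{equation}
holds for infinitely many $N$. Finally, under (R2), (\ref{large}) holds for all large $N$. Indeed, $b/h_2\notin D$ for some $h_2>h_1$, so the limit in (R2) is at most $1/h_2$. Hence, for some $\eta>0$ and all large $N$, we have $\PR(b^\top X>h_1\log N)\ge N^{\eta-1}$. Then (\ref{large}) fails with probability at most $\exp(-N^\eta)$, which is summable.

Fix a sample path with these properties and a point $\beta\notin K$. Since $\overline D$ is closed and $1/\theta=1+\lambda/\rho$, we can choose a rational pair $(b,h_1)$ as above and a number $h$ such that
\[
1+\lambda/\rho<h<h_1,\qquad C_0\|b-\beta\|<h_1-h.
\]
Suppose there is a subsequence along which $\beta_N\to\beta$, (\ref{large}) holds, and
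\begin{equation}\label{Vlarge}
V((h-1)\log N)\ge N^{\rho(h-1)+o(1)}.
\end{equation}
By Lemma~\ref{l:exist} and (\ref{maxnorm}), the largest majority score $\alpha_N+M_N(\beta_N)$ eventually exceeds $(h-1)\log N$ along this subsequence. Keeping only that majority term and using Lemma~\ref{l:scale}(c), we get
\begin{equation}\label{blowup}
L_N(\gamma_N)\ge-C+\frac{V((h-1)\log N)}{c_N}\ge-C+N^{\rho(h-1)-\lambda+o(1)}\to\infty.
\end{equation}
This contradicts $L_N(\gamma_N)\le L_N(\gamma^0)$ and (\ref{ref}), so no such subsequence exists.

Under (R1), (\ref{Vlarge}) holds along the full sequence and (\ref{large}) holds infinitely often. Under (R2), (\ref{large}) holds for all large $N$, and (\ref{Vlarge}) holds along $N_k=\lceil e^{u_k/(h-1)}\rceil$, where $u_k\to\infty$ attains the limsup defining $\rho$. In either case $\beta_N\not\to\beta$. Under both, (\ref{large}) and (\ref{Vlarge}) hold eventually along every subsequence, so $\beta$ is not a limit point.
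\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The sequence $\gamma_N$ is bounded by Lemma~\ref{l:exist}. In (a) and (d), $K$ contains a minimizer of $J$. Proposition~\ref{p:key} and (\ref{profile}) then show that every limit point of $\gamma_N$ minimizes $L$. It therefore has the form $(a(\beta),\beta)$ with $\beta$ minimizing $J$. This proves (d), and (a) follows from the uniqueness in Lemma~\ref{l:J}.

In (b), $\beta_*\notin K$ forces $\lambda+\rho>1$, and Lemma~\ref{l:extreme} applies.

In (c), the case $\lambda+\rho\le1$ follows from (a), since then $\beta_K=\beta_*$. Otherwise, Lemma~\ref{l:extreme} places every limit point of $\gamma_N$ in $\R\times K$. By Proposition~\ref{p:key}, each limit point minimizes $L$ over this set, so it equals $(a(\beta_K),\beta_K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:uniform}]
For $\lambda\in(0,1)$ we always have $\theta\le1/(1+\lambda)$. Since $\overline D$ is convex and contains $0$, sufficiency follows from Theorem~\ref{t:main}(a). For necessity, apply Theorem~\ref{t:main}(b) to the weights (\ref{betafam}) with $0<\mu<\lambda$. This gives $\frac{1-\mu}{1-\mu+\lambda}\beta_*\in\overline D$, and we let $\mu\downarrow0$.
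\end{proof}

\subsection{Proof of Theorem~\ref{t:converse}}

\begin{proof}[Proof of part (a)]
Bounded support gives $D=\R^d$, so (i) implies (ii) by Theorem~\ref{t:main}(a). The distribution (\ref{four}) surrounds the origin, so (ii) implies (iii).

Assume (iii), and let $g(u)=e^uw(u)$. Since $w$ is a convex weight, $1\le g(u+s)/g(u)\le e^s$ for $s\ge0$. Thus $\log g$ is Lipschitz and $\bar C_N$ is continuously differentiable. Let $p_k^\pm$ be the mass of $F_0$ at $\pm e_k$, and let $\hat p_k^\pm$ be the corresponding sample frequency. Fix a sample path on which $\hat p_k^\pm\to p_k^\pm$ and $\beta_N\to(b_1,b_2)$. The first-order conditions are
\[
\hat p_k^+g(\alpha_N+\beta_{N,k})=\hat p_k^-g(\alpha_N-\beta_{N,k}),\qquad
N\sum_{k,\pm}\hat p_k^\pm g(\alpha_N\pm\beta_{N,k})=w(\alpha_N).
\]
Define $T_k^\pm(u)=p_k^\pm g(u\pm b_k)/w(u)$, and let $T$ be the sum of these four functions. Each $T_k^\pm$ is increasing and lies between two positive multiples of $e^u$. Because $\log g$ is Lipschitz, the first-order conditions give
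\[
T_k^+(\alpha_N)/T_k^-(\alpha_N)\to1,\qquad NT(\alpha_N)\to1.
\]
In particular, $\alpha_N\to-\infty$, and each $T_k^\pm(\alpha_N)$ is of exact order $1/N$. For $u$ between $\alpha_N$ and $\alpha_{N+1}$, monotonicity gives
\[
|T_k^\pm(u)-T_k^\pm(\alpha_N)|\le|T(\alpha_{N+1})-T(\alpha_N)|=o(1/N).
\]
Every sufficiently negative $u$ lies in such an interval, with $N\to\infty$ as $u\to-\infty$. Hence $T_k^+(u)/T_k^-(u)\to1$, that is,
\[
\frac{g(u+2b_1)}{g(u)}\to2,\qquad\frac{g(u+2b_2)}{g(u)}\to3,\qquad\text{as }u\to-\infty.
\]

The rest is the classical argument that two incommensurable ratios force a monotone function to be regularly varying (see \cite{bgt}, Section 1.10). Monotonicity gives $b_1,b_2>0$. For all integers $l_1,l_2$,
\[
g(u+2l_1b_1+2l_2b_2)/g(u)\to2^{l_1}3^{l_2}.
\]
Thus $l_1b_1+l_2b_2\ge0$ implies $l_1\log2+l_2\log3\ge0$. This forces $\log2/(2b_1)=\log3/(2b_2)$, and we call the common value $\kappa>0$. Since $\log2/\log3$ is irrational, we have $g(u+s)/g(u)\to e^{\kappa s}$ for a dense set of $s$, and then for all $s$ by monotonicity. Integrating gives Condition~\ref{c:left}.
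\end{proof}

\begin{proof}[Proof of part (b)]
Sufficiency follows from Theorem~\ref{t:main}(a), and Condition~\ref{c:left} is necessary by part (a). Suppose that Condition~\ref{c:left} holds and $\rho>\kappa$. We construct an example with $d=n=1$ in which $\beta_N$ almost surely has no limit.

We have $\lambda>0$ and $1+\lambda/\rho<1+\lambda/\kappa=1/\kappa$, so we can choose
\[
1+\lambda/\rho<h<h_1<1/\kappa.
\]
Choose an increasing sequence $t_k\ge k$ such that
\[
\frac{t_{k+1}}{t_k}\to\infty,\qquad\sum_kt_ke^{-t_k}<1,\qquad\frac{\log V((h-1)t_k)}{t_k}\to\rho(h-1).
\]
Let $F_0$ put mass $t_ke^{-t_k}$ at $y_k=h_1t_k$ and its remaining mass at $0$. Then $(-\infty,1/h_1)\subset D$, so $\kappa\in\interior D$. Take $x_1=\psi_0'(\kappa)>0$. Then $F_0$ surrounds $x_1$, and $\beta_*=1$. Let $\gamma_*=(a(1),1)$.

First let $N_k=\lceil e^{2y_k}\rceil$. The probability that one of $X_1,\dots,X_{N_k}$ exceeds $y_k$ is at most $N_k\sum_{l>k}t_le^{-t_l}$, which is below $e^{-t_{k+1}/2}$ for large $k$. By the Borel--Cantelli lemma, a.s.\ $R_{N_k}(\gamma_*)=0$ for all large $k$. Lemma~\ref{l:upper}(a) then gives $L_{N_k}(\gamma_*)\to L(\gamma_*)$. By Lemma~\ref{l:lower}, every limit point of the bounded sequence $\gamma_{N_k}$ minimizes $L$. Hence $\beta_{N_k}\to1$ a.s.

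Now let $N_k'=\lceil e^{t_k}\rceil$. The probability that none of $X_1,\dots,X_{N_k'}$ equals $y_k$ is at most $e^{-t_k}$, so a.s.\ $y_k$ is in this sample for all large $k$. If $\beta_{N_k'}\to1$, the score of $y_k$ would be $(h_1-1+o(1))\log N_k'$. Since (\ref{Vlarge}) holds along $N_k'$, we would obtain the contradiction (\ref{blowup}). Thus a.s.\ $\beta_{N_k'}\not\to1$, and $\beta_N$ has no limit.
\end{proof}

\section{Proofs for Section~\ref{s:rate}}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Since $\theta\le1\le q$, Theorem~\ref{t:main}(a) gives $\delta_N:=\|\gamma_N-\gamma_*\|\to0$ a.s. We expand the first-order condition around $\gamma_*$ in three steps. Write $s^+=\max\{s,0\}$ and $S_j=\gamma_*^\top Z_j$.

\emph{Step 1: all scores tend to $-\infty$.} Because $0$ and $q\beta_*$ are interior to $D$, there is an $\eta>0$ for which
\[
W_j=\exp(qS_j^++\eta\|Z_j\|)
\]
is integrable. Hence $\sum_{j\le N}W_j=O(N)$ and $\max_{j\le N}W_j=o(N)$ a.s. If $\|\gamma-\gamma_*\|\le\eta$, then $\gamma^\top Z_j\le\log W_j$. There is therefore a random sequence $u_N\to-\infty$ that exceeds $-\log N$, every $\gamma^\top z_i-\log N$, and every $\gamma^\top Z_j-\log N$ with $j\le N$, for all such $\gamma$. Let $\epsilon_N=\sup_{u\le u_N}|A(u)|$, so that $\epsilon_N\to0$. For large $N$ and $s\le u_N+\log N$,
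\[
\frac{w(s-\log N)}{w(-\log N)}=e^{-\lambda s-I_N(s)},\qquad I_N(s)=\int_0^sA(y-\log N)\,dy,\qquad|I_N(s)|\le\epsilon_N|s|.
\]
Dividing the gradient of $\bar C_N$ by $w(-\log N)$, we find that $G_N(\gamma_N)=0$ for large $N$, where
\[
G_N(\gamma)=\frac1N\sum_{j=1}^Ne^{\kappa\gamma^\top Z_j-I_N(\gamma^\top Z_j)}Z_j-\sum_{i=1}^ne^{-\lambda\gamma^\top z_i-I_N(\gamma^\top z_i)}z_i.
\]

\emph{Step 2: the Jacobian.} Let $\|\gamma-\gamma_*\|\le\delta_N$ and $s=\gamma^\top Z_j$. The $j$th majority summand has Jacobian
\[
(\kappa-A(s-\log N))\,e^{\kappa s-I_N(s)}Z_jZ_j^\top.
\]
For large $N$, this differs from $\kappa e^{\kappa S_j}Z_jZ_j^\top$ by at most
\[
C(\delta_N+\epsilon_N)\|Z_j\|^3e^{\kappa S_j+C(\delta_N+\epsilon_N)\|Z_j\|}\le C(\delta_N+\epsilon_N)W_j.
\]
The Jacobian of the minority part converges to $\lambda\sum_ie^{-\lambda s_i}z_iz_i^\top$. By the strong law, $\nabla G_N\to Q$ uniformly on the segment from $\gamma_*$ to $\gamma_N$. Integrating along this segment yields
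\begin{equation}\label{expand}
\gamma_N-\gamma_*=-(Q^{-1}+o(1))\,G_N(\gamma_*)\quad\text{a.s.}
\end{equation}

\emph{Step 3: noise and bias.} Since $\kappa\beta_*\in\interior D$, we have $\nabla L(\gamma_*)=0$. Therefore $G_N(\gamma_*)=\xi_N+\Delta_N$, where
\begin{align*}
\xi_N&=\frac1N\sum_{j=1}^Ne^{\kappa S_j}Z_j-\E[e^{\kappa S}Z],\\
\Delta_N&=\frac1N\sum_{j=1}^Ne^{\kappa S_j}(e^{-I_N(S_j)}-1)Z_j-\sum_{i=1}^ne^{-\lambda s_i}(e^{-I_N(s_i)}-1)z_i.
\end{align*}
The summands of $\xi_N$ are square integrable because $2\kappa\le q$.

Fix $\eta'>0$ with $\eta'\|\gamma_*\|<\eta/2$. In case (a), decrease $\tau$ if necessary so that $1/2<\tau\le1/2+\eta'$, and set $B_N=N^{-\tau}$. In case (b), set $B_N=A(-\log N)$. In that case Potter's bound (\cite{bgt}, Theorem 1.5.6) gives $|A(u+y)/A(u)|\le2e^{\tau y+\eta'|y|}$ whenever $u$ and $u+y$ are sufficiently negative. In both cases, for large $N$ and $s\le u_N+\log N$,
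\[
|I_N(s)|\le C|B_N|\,|s|\,e^{s^+/2+\eta'|s|}.
\]
Using $|e^{-I_N(s)}-1|\le|I_N(s)|e^{\epsilon_N|s|}$ and $\kappa+1/2\le q$, we obtain
\begin{equation}\label{dom}
e^{\kappa S_j}\,|e^{-I_N(S_j)}-1|\,\|Z_j\|\le C|B_N|\,W_j,\qquad j\le N.
\end{equation}

In case (a), these bounds give $\Delta_N=O(N^{-\tau})=o(N^{-1/2})$ a.s. The result follows from (\ref{expand}) and the central limit theorem for $\xi_N$.

In case (b), dominated convergence shows that $(e^{-I_N(s)}-1)/B_N\to-\Phi(s)$ uniformly on compact sets. We apply this limit and the strong law to the terms of $\Delta_N/B_N$ with $\|Z_j\|\le M$. By (\ref{dom}), the other majority terms contribute at most $C\,\E[W_1;\|Z_1\|>M]$ in the limit. Letting $M\to\infty$ gives $\Delta_N/B_N\to-m$ a.s. Finally, $|B_N|=N^{-\tau+o(1)}$ with $\tau<1/2$, so $\xi_N/B_N\to0$ a.s.\ by the law of the iterated logarithm. The result follows from (\ref{expand}).
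\end{proof}

\end{document}
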